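# A Conditional Dichotomy for the Shapley Value of Summarisable Component Games in Low-Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a component game, the players are the vertices of a graph, and the value of a coalition depends only on the sizes of the components that it induces. Van der Zanden, Bodlaender and Hamers showed that the Shapley value of one such game, the connectivity game, is fixed-parameter tractable in the treewidth. They asked about other connectivity measures, in particular the size of the largest component.

We classify all *summarisable* component games, those whose value is computed from the component sizes by a weighted automaton that can be built in polynomial time. We associate a family of matrices with each game, and give one algorithm that is fixed-parameter tractable whenever the ranks of these matrices grow with a bounded exponent. No other summarisable game has a fixed-parameter algorithm, assuming that counting cliques does not have circuits of fixed polynomial size for infinitely many input sizes.

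Under the same assumption, for efficiently computable $g$, the game with value $\prod_C g(|C|)$ is tractable exactly when $g$ has a rational generating function. For the largest-component game we prove #W[1]-hardness, without any assumption.

## 1 Introduction

One way to find the key members of a network is to ask how much each of them contributes to holding it together. Game-theoretic centrality makes this precise. Every set of vertices receives a value that measures its cohesion, and the vertices are ranked by their Shapley value (Shapley, 1953). In the connectivity game of Amer and Giménez (2004), a coalition of at least two vertices has value 1 if it is connected and 0 otherwise. Lindelauf et al. (2013) used weighted versions of this game to analyse covert networks.

Computing these values is #P-hard (Michalak et al., 2013). However, van der Zanden et al. (2022) computed them in time $2^{O(tw\log tw)}n^{O(1)}$ on graphs with $n$ vertices and treewidth $tw$. They also pointed out a weakness of the game: a single stray member makes a large connected coalition worthless. This led them to ask whether treewidth helps for other measures. For the size of the largest component they noted an $n^{O(tw)}$-time algorithm, and left fixed-parameter tractability open.

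There are many measures to choose from. The largest component is a standard measure of robustness (Albert et al., 2000). Borgatti (2006) measures fragmentation by counting connected pairs. Graph-restricted games add up the values of the components (Myerson, 1977). Rather than treat such measures one by one, we determine the boundary of tractability for a class that contains the largest-component game, the pair-counting game, and all sums and products of an efficiently computable function of the component sizes.

We call a game a *component game* if its value is a function $f$ of the multiset of component sizes. We call it *summarisable* if a weighted automaton, constructible in polynomial time, computes $f$ by reading these sizes in any order. Informally, the finished components have a small summary.

A partial coalition in a dynamic program consists of some finished components and $K$ components that can still grow. Index the rows and columns of a matrix by such partial coalitions. Let an entry be the value of their combination if it has exactly $m$ members, and 0 otherwise. Write $r_K(m)$ for the rank of this matrix. The game has *bounded rank exponent* if there is one constant $c$ such that, for every $K$, we have $r_K(m)\le m^c$ for all large $m$. Our main result is the following.

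> *Assume Hypothesis C. The Shapley value of a summarisable component game is fixed-parameter tractable in the treewidth if and only if the game has bounded rank exponent.*

Hypothesis C, stated in Section 2.1, is a non-uniform, almost-everywhere version of FPT $\neq$ #W[1]. The positive direction needs no hypothesis, and is achieved by the same algorithm for all games. Thus, under the hypothesis, this algorithm is fixed-parameter tractable on every summarisable game for which any algorithm is.

For two families of games we make the criterion explicit. Let $g$ and $\phi$ be efficiently computable, and assume Hypothesis C. The game with value $\prod_C g(|C|)$ is tractable exactly when $\sum_a g(a)z^a$ is a rational function. The game with value $\phi(\max_C|C|)$ is tractable exactly when $\phi$ is eventually constant. For the largest-component game itself we obtain ordinary #W[1]-hardness. The question of van der Zanden et al. therefore has a negative answer unless FPT = #W[1].

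Using rank to compress a dynamic program is an established idea. It underlies the minimisation of weighted automata (Carlyle and Paz, 1971), the algorithm for graph parameters of finite connection rank (Lovász, 2012), and the rank-based approach of Bodlaender et al. (2015). Our algorithm follows this line. The polynomial that it evaluates is a vertex analogue of the $U$-polynomial of Noble and Welsh (1999), which Noble (2009) evaluated with $n^{O(tw)}$ arithmetic operations.

On the side of hardness, Curticapean et al. (2018) turned the rank of one particular matrix into a conditional lower bound for counting Hamiltonian cycles. Mannens and Nederlof (2023) gave a conditional classification of the integer points of the Tutte polynomial, all of which are fixed-parameter tractable. Vertex integrity, an optimisation problem about the largest component, is W[1]-hard for pathwidth (Gima et al., 2024) and treedepth (Hanaka et al., 2024). Hardness of the largest-component game is therefore not unexpected.

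Our main contribution is the converse for all summarisable games. Here we know nothing about the matrices except that their rank is large, and they are too large to be written down in a reduction. We show that large rank forces many independent memory cells, each with a short description. We then show how to operate these cells using only Shapley values on unweighted graphs, by a construction that works for every $f$.

Section 2 gives the definitions. Section 3 contains the algorithm and Section 4 the lower bound. Section 5 treats the two explicit families.

## 2 Preliminaries

### 2.1 Graphs and Treewidth

Graphs are simple and undirected. We write $[K]=\{1,\dots,K\}$ and $\mathbb N=\{0,1,\dots\}$. For $a\in\mathbb N^K$, we let $|a|$ be the sum of its entries. A *star forest* is a graph whose components are stars or single vertices.

We use nice tree decompositions, with leaf, introduce, forget and join nodes, and with empty bags at the root and the leaves (see Cygan et al., 2015). The bag of a node $t$ is $X_t$, and $G[t]$ is the subgraph induced by the bags of $t$ and its descendants. Any decomposition can be made nice in polynomial time without increasing its width.

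A problem is *fixed-parameter tractable* if one algorithm solves it in time $h(tw)n^{O(1)}$, for some function $h$, given a decomposition of width $tw$. We do not require $h$ to be computable.

Counting $k$-cliques is #W[1]-complete (Flum and Grohe, 2004). Our general lower bound uses the following assumption.

**Hypothesis C.** There is no constant $c$ with the following property: for every $k$ there are infinitely many $N$ for which a Boolean circuit of size $N^c$ counts the $k$-cliques of $N$-vertex graphs.

The words "infinitely many" appear because a game may be zero except on a very sparse set of coalition sizes.

### 2.2 Shapley Value and Component Games

Let $f$ assign a rational number to every nonempty finite multiset of positive integers. For $S\subseteq V(G)$, let $\lambda(S)$ be the multiset of component sizes of $G[S]$. The *component game* $v_f$ on $G$ has $v_f(\emptyset)=0$, and $v_f(S)=f(\lambda(S))$ otherwise. The Shapley value of player $i$ in a game $v$ is

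$$
\Phi_i(v)=\sum_{S\ni i}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,v(S)-\sum_{S\not\ni i}\frac{|S|!\,(n-|S|-1)!}{n!}\,v(S). \tag{1}
$$

**Definition 1.** The function $f$ is *summarisable* if, given $m$, one can compute in time $m^{O(1)}$ rational square matrices $M_1,\dots,M_m$ and vectors $\alpha,\omega$ such that

$$
f(\{a_1,\dots,a_j\})=\alpha^{T}M_{a_1}\cdots M_{a_j}\,\omega
$$

for every sequence of positive integers with sum $m$.

Call a sequence of rationals $g(1),g(2),\dots$ *efficient* if $g(a)$ can be computed in time $a^{O(1)}$. For efficient $g$, the functions $\prod_i g(a_i)$ and $\sum_i g(a_i)$ are summarisable, with matrices of order 1 and 2.

A function is also summarisable if it can be computed in polynomial time by reading the sizes once, in any order, while remembering one of polynomially many states. Examples are the largest, smallest and second largest size, the number of components and the number of connected pairs. So is any polynomial-time function of a fixed number of these.

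### 2.3 The Rank of a Game

Let $\mathcal R_K=\mathbb Q[x_1,\dots,x_K,y_1,y_2,\dots]$, where $x_i$ has degree 1 and $y_a$ has degree $a$. A factor $y_a$ represents a finished component of size $a$. A factor $x_i^a$ represents $a$ vertices of the $i$th unfinished component. Put $y_0=1$, and $y_\mu=\prod_{a\in\mu}y_a$ for a multiset $\mu$. For a graph $G$, let

$$
Z(G)=\sum_{S\subseteq V(G)}y_{\lambda(S)}.
$$

For $m\ge1$, define a linear functional $F_m$ as follows. If the monomial $x^ay_\mu$ has degree $m$, then $F_m(x^ay_\mu)$ is the value of $f$ on $\mu$ together with the nonzero entries of $a$. On monomials of any other degree, $F_m$ is zero. Thus $F_m(Z(G))$ is the total value of the coalitions of size $m$.

Fix $m$. A polynomial $P\in\mathcal R_K$ is *null* if $F_m(PQ)=0$ for all $Q\in\mathcal R_K$. The null polynomials form an ideal, which contains all monomials of degree greater than $m$. Let $A_K$ be the quotient algebra, and put

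$$
r_K(m)=\dim A_K .
$$

This is the rank of the matrix $(F_m(PQ))_{P,Q}$ indexed by monomials. Note that $F_m$ is well defined on $A_K$.

**Definition 2.** The function $f$ has *bounded rank exponent* if there is a $c$ such that, for every $K$, we have $r_K(m)\le m^c$ for all sufficiently large $m$.

To finish a component, we use the linear map $\mathrm{cl}_i$ that replaces the full power $x_i^a$ in each monomial by $y_a$. We have

$$
F_m(\mathrm{cl}_iQ)=F_m(Q),\qquad \mathrm{cl}_i(PQ)=P\,\mathrm{cl}_iQ\quad\text{if $x_i$ does not occur in $P$}. \tag{2}
$$

**Lemma 1.** *A null polynomial of $\mathcal R_K$ is null in $\mathcal R_{K+1}$, and $r_K(m)\le r_{K+1}(m)\le(m+1)r_K(m)$. If $f$ is summarisable, then $r_0(m)=m^{O(1)}$.*

*Proof.* For $P\in\mathcal R_K$, equation (2) gives $F_m(PQ)=F_m(P\,\mathrm{cl}_{K+1}Q)$. This proves the first claim. It follows that $A_{K+1}$ is spanned by a basis of $A_K$ multiplied by $1,x_{K+1},\dots,x_{K+1}^m$. Also, the matrix for $K$ is a submatrix of the matrix for $K+1$.

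The nonzero entries of the matrix lie in $m+1$ blocks, with rows of degree $s$ and columns of degree $m-s$. For $K=0$, Definition 1 bounds the rank of each block by the order of the matrices $M_a$. ∎

**Example 1.** The same blocks give simple bounds for several games.

1. For the connectivity game, only the rows $1$, $y_m$ and $x_i^a$ with $1\le a\le m$ can be nonzero. Hence $r_K(m)\le Km+2$.
2. For $f=\sum_i g(a_i)$, each block is a sum of $K$ matrices of rank at most $m+1$ and two of rank at most 1. Hence $r_K(m)=O(Km^2)$ for $K\ge1$, whatever $g$ is.
3. Let $f=\prod_i g(a_i)$, put $g(0)=1$, and suppose that $(g(a+b))_{a,b\ge0}$ has finite rank $\rho$. Each block arises from the $K$th Kronecker power of this matrix by selecting, repeating and scaling rows and columns. Hence $r_K(m)\le(m+1)\rho^K$.
4. Let $f$ be the maximum, and let $m=(K+1)\ell+1$. For $a,b\in\{0,\dots,\ell\}^K$, the number $F_m(x^a\cdot x^b(y_{\ell+1}-y_\ell y_1))$ is 1 if $a+b=(\ell,\dots,\ell)$, and 0 otherwise. Hence $r_K(m)\ge(\ell+1)^K$, and the rank exponent is unbounded. □

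## 3 The Algorithm

**Theorem 1.** *Let $f$ be summarisable. Given a graph and a tree decomposition of width $tw$, put $K=tw+1$. All Shapley values of $v_f$ can be computed in time*

$$
\Big(K^K\,n\,\big(1+\max_{m\le n}r_K(m)\big)\Big)^{O(1)},
$$

*where the exponent depends only on $f$. In particular, the problem is fixed-parameter tractable if $f$ has bounded rank exponent.*

We first describe a dynamic program that computes $Z(G)$, and then compress its entries.

Colour the vertices with colours from $[K]$ so that no colour occurs twice in a bag. This can be done greedily from the root. The *index* of a nonempty subset of a bag is its smallest colour.

Consider a node $t$ and a set $S\subseteq V(G[t])$. The components of $G[S]$ induce a partition $\pi$ of $R=S\cap X_t$. We associate a monomial with $S$. A component $C$ that misses $X_t$ contributes $y_{|C|}$. Any other component contributes $x_i^{|C\setminus X_t|}$, where $i$ is the index of $C\cap X_t$. The table entry $T_t(R,\pi)$ is the sum of the monomials of all sets with these $R$ and $\pi$.

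A map $\sigma:[K]\to[K]$ acts on $\mathcal R_K$ by the *substitution* $x_i\mapsto x_{\sigma(i)}$. In the four cases below, contributions to the same entry are added.

*Leaf.* The only entry is 1.

*Introduce.* Each entry is copied, for the case that the new vertex is not selected. If the vertex is selected, it forms one class together with all classes that contain a neighbour of it. We then apply a substitution that sends each old index to the index of the corresponding new class.

*Forget.* If the forgotten vertex is not in $R$, the entry is copied. Otherwise, let $i$ be the index of its class, and multiply by $x_i$. If the class is a singleton, apply $\mathrm{cl}_i$. If it is not, substitute the new index of the class for $i$.

*Join.* Take one entry from each child, with the same $R$, and form the finest common coarsening of their partitions. Substitute the new indices in both entries, and multiply them.

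Each rule records exactly how the components change, so the root entry is $Z(G)$. To sum only over coalitions that contain a given player, or only over those that do not, we discard the other entries when that player is forgotten.

Now fix $m\le n$. Call $P$ *negligible* if $\sigma P$ is null for every substitution $\sigma$.

**Lemma 2.** *The negligible polynomials form an ideal of codimension at most $K^Kr_K(m)$. This ideal is preserved by all substitutions and all maps $\mathrm{cl}_i$, and $F_m$ vanishes on it.*

*Proof.* The set is the intersection of the kernels of $K^K$ algebra homomorphisms to $A_K$. Substitutions are closed under composition and include the identity. So only the claim about $\mathrm{cl}_i$ needs an argument.

Let $P$ be negligible and let $\sigma$ be given. Choose $j\notin\sigma([K]\setminus\{i\})$. Let $\sigma'$ agree with $\sigma$, except that $\sigma'(i)=j$. Then $\sigma\,\mathrm{cl}_iP=\mathrm{cl}_j\,\sigma'P$. By (2), for every $Q$,

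$$
F_m(Q\cdot\mathrm{cl}_j\sigma'P)=F_m(\mathrm{cl}_jQ\cdot\mathrm{cl}_j\sigma'P)=F_m(\mathrm{cl}_jQ\cdot\sigma'P)=0. \qquad ∎
$$

We may therefore change any entry by a negligible polynomial. The next lemma lets us find such changes without writing down the large matrix.

**Lemma 3.** *There is a positive semidefinite symmetric form $\langle\cdot,\cdot\rangle$ on $\mathcal R_K$ whose kernel is the set of negligible polynomials. It can be evaluated on two monomials in time $K^K(Km)^{O(1)}$.*

*Proof.* Define

$$
\langle P,P'\rangle=\sum_\sigma\sum_{b,\mu}F_m(x^by_\mu\cdot\sigma P)\,F_m(x^by_\mu\cdot\sigma P').
$$

Here $b$ ranges over $\mathbb N^K$, and $\mu$ over all finite *sequences* of positive integers. Only finitely many terms are nonzero. Since $\langle P,P\rangle$ is a sum of squares, the kernel is as claimed.

Two monomials have product zero unless they have the same degree $d\le m$. In that case fix $\sigma$, and write $\sigma P=x^ay_\nu$ and $\sigma P'=x^{a'}y_{\nu'}$. Let $M_0$ be the identity, and let $M_\nu$ be the product of the $M_j$ over $j\in\nu$, in any order. The inner sum is the coefficient of $z^{m-d}$ in

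$$
(\alpha^TM_\nu\otimes\alpha^TM_{\nu'})\,
\prod_{i=1}^K\Big(\sum_{j=0}^{m-d}z^jM_{a_i+j}\otimes M_{a'_i+j}\Big)
\sum_{e=0}^{m}\Big(\sum_{j=1}^{m}z^jM_j\otimes M_j\Big)^{e}\,(\omega\otimes\omega).
$$

This coefficient can be computed in polynomial time. ∎

*Proof of Theorem 1.* For each $m\le n$, run the dynamic program and compress every entry as soon as it has been computed. To do this, form the Gram matrix of its monomials. By Gaussian elimination, choose a maximal subset that is independent modulo negligible polynomials, and express the entry in that subset. By Lemma 2, at most $K^Kr_K(m)$ monomials remain, and the value of $F_m$ at the root does not change.

The coefficients stay small. They are the unique solution of a nonsingular Gram system whose right-hand side consists of products with the uncompressed entry $T_t(R,\pi)$. That entry is a sum of at most $2^n$ monomials. By Cramer's rule, the bit lengths are polynomial in $n$ and $K^Kr_K(m)$.

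There are $K^{O(K)}$ pairs $(R,\pi)$ at a node, so each run takes the stated time. Two runs for each player and each $m$ give all the sums needed in (1). ∎

## 4 The Lower Bound

**Theorem 2.** *Assume Hypothesis C. If $f$ is summarisable and does not have bounded rank exponent, then the Shapley value of $v_f$ is not fixed-parameter tractable in the treewidth. This remains true if the parameter is the size of a given vertex set whose deletion leaves a star forest.*

In this section we use the $K+1$ variables $x_0,x_1,\dots,x_K$, and put

$$
\Delta=x_0\prod_{i=1}^Kx_i(x_0-x_i).
$$

We first show that Shapley values let us evaluate $F_m$ on a rich family of multiples of $\Delta$. We then extract memory cells from large rank, and use them to count cliques.

### 4.1 From Shapley Values to Polynomials

For $\tau\in\mathbb N^K$, write $(1+x)^\tau=\prod_{i=1}^K(1+x_i)^{\tau_i}$ and $\tau\cdot x=\sum_{i=1}^K\tau_ix_i$. A *star product* is a product of factors of two kinds:

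- $1+x_i$ with $i\in[K]$, which has size 1;
- $x_0+(1+x)^\tau$, which has size $1+|\tau|$.

Its *size* is the sum of the sizes of its factors. Every factor has constant term 1.

**Lemma 4.** *Let $K\ge1$, let $\Gamma$ be a star product and let $H$ be a star forest. Put $n_0=2K+1+|V(H)|+\mathrm{size}(\Gamma)$. All numbers $F_m(Z(H)\Delta\Gamma)$ can be computed by linear algebra from $4^Kn_0$ Shapley values of $v_f$. The graphs used have at most $2n_0$ vertices, and become star forests when $K+1$ known vertices are deleted.*

*Proof.* Start with a copy of $H$, *hubs* $h_0,\dots,h_K$, and *markers* $d_1,\dots,d_K$. Then add the following vertices.

- For each factor $1+x_i$, add a vertex adjacent to $h_i$.
- For each factor $x_0+(1+x)^\tau$, add a star with $|\tau|$ leaves. Make its centre adjacent to $h_0$. Make each leaf adjacent to one hub, so that $h_i$ receives $\tau_i$ of them.
- Add $t$ *padding* vertices, each adjacent to $h_0$ and $h_1$.

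For $J,J'\subseteq[K]$, obtain $G_{J,J'}$ as follows. Add the edge $h_0h_i$ for each $i\in J$. Make $d_i$ adjacent to $h_i$ if $i\in J'$, and to $h_0$ otherwise. All these graphs have the same $n_0+t$ vertices, and deleting the hubs leaves a star forest. Let $\tilde v$ be the sum of their games $v_f$, with signs $(-1)^{|J|+|J'|}$.

Call $S$ *clean* if it contains all hubs, no padding vertex, and no centre of an added star together with one of its leaves. Suppose that $S$ is not clean. Then, for some $i\in[K]$, either $S$ misses $h_0$ or $h_i$, or it connects them without using an edge between hubs. Adding $i$ to $J$ or removing it does not change the components of $S$. Hence $\tilde v(S)=0$.

For fixed $J$ and $J'$, the component sizes of the clean sets are enumerated by

$$
Z(H)\,x_0x_1\cdots x_K\,\Gamma\prod_{i\in J'}(1+x_i)\prod_{i\notin J'}(1+x_0),
$$

after $x_0$ has been substituted for each $x_i$ with $i\in J$. Before this substitution, the signed sum over $J'$ equals $Z(H)\Delta\Gamma$. The substitution turns it into zero unless $J=\emptyset$. Therefore $\sum_{|S|=m}\tilde v(S)=F_m(Z(H)\Delta\Gamma)$.

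Every clean set contains $h_0$, so (1) gives

$$
(n_0+t)!\;\Phi_{h_0}(\tilde v)=\sum_{m=1}^{n_0}(n_0-m+t)!\,(m-1)!\;F_m(Z(H)\Delta\Gamma).
$$

By linearity, $\Phi_{h_0}(\tilde v)$ is a signed sum of $4^K$ Shapley values. Take $t=0,\dots,n_0-1$. The matrix $((j+t)!)_{0\le j,t<n_0}$ is invertible, because it is the Gram matrix of $1,z,\dots,z^{n_0-1}$ for the measure $e^{-z}dz$ on $[0,\infty)$. So the system determines the required numbers for $m\le n_0$. For larger $m$ they are zero. ∎

The last step is the usual padding argument for Shapley values (see Aziz et al., 2009). We next pass from star products to much more general expressions. An *exponential sum* is a formal power series $\sum_oc_o\exp(\tau_o\cdot x)$ with finitely many terms. The coefficients $c_o\in\mathbb Q$ are given in binary, and the vectors $\tau_o\in\mathbb N^K$ in unary.

**Lemma 5.** *Let $E$ be a linear functional on $\mathbb Q[[x_0,\dots,x_K]]$ that depends only on the terms of degree $D\ge1$ and takes integer values on monomials. Let $P_1,\dots,P_q$ be exponential sums, and let $i\ge0$. Suppose that $\Lambda$ bounds $D$, $K$, the length of the input and the bit length of the values of $E$ on monomials. Then*

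$$
E(x_0^{\,i+q}P_1\cdots P_q)
$$

*can be computed in time $2^q\Lambda^{O(1)}$, given an oracle for $E$ on star products of size $\Lambda^{O(1)}$.*

*Proof.* We extend the oracle in three steps.

*Step 1: arbitrary integer exponents.* Let $\Gamma=\prod_o\Gamma_o^{e_o}$, where each $\Gamma_o$ is a permitted factor, of size $s_o$. The integers $e_o$ may be negative and are given in binary. Then $\Gamma$ has integer coefficients.

Expand each power by the binomial series, and use $|\binom ej|\le|e|^j$. This shows that the absolute values of the coefficients of degree $D$ sum to at most $(1+\sum_o|e_o|2^{s_o})^D$. Hence $E(\Gamma)$ has polynomially many bits.

For a prime $p>D$, we have $\Gamma_o^p\equiv1$ modulo $p$ and terms of degree greater than $D$. So $E(\Gamma)\bmod p$ is unchanged when each $e_o$ is replaced by its residue in $\{0,\dots,p-1\}$. The result is a star product. We recover $E(\Gamma)$ by Chinese remaindering over polynomially many primes of polynomial magnitude.

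*Step 2: computing $E(\exp(x_0P))$ for an exponential sum $P$.* For $d\ge0$, define

$$
\begin{aligned}
Y_{\tau,d}&=\sum_{j=0}^d(-1)^j\binom dj\log\frac{x_0+(1+x)^{j\tau}}{(1+x)^{j\tau}}\\
&=\sum_{e\ge1}\frac{(-1)^{e-1}}{e}\,x_0^e\,\big(1-(1+x)^{-e\tau}\big)^d .
\end{aligned}
$$

By the first line, $Y_{\tau,d}$ is an integer combination of logarithms of permitted factors. By the second, it equals $x_0(\tau\cdot x)^d$ plus terms of degree greater than $d+1$.

For $P=\sum_oc_o\exp(\tau_o\cdot x)$, put

$$
\Theta(s)=\sum_o\sum_{d=0}^{D-1}\frac{c_o}{d!}\,s^{d+1}\,Y_{\tau_o,d}.
$$

In every term of $\exp\Theta(s)$, the degree in $s$ is at most the degree in $x_0,\dots,x_K$. Up to degree $D$, the terms in which the two degrees are equal are those of $\exp(sx_0P(sx))$. Hence $E(\exp\Theta(s))$ is a polynomial in $s$ of degree at most $D$, and its coefficient of $s^D$ is $E(\exp(x_0P))$.

Let $s$ be a multiple of $D!$ times a common denominator of the $c_o$. Then $\exp\Theta(s)$ has the form treated in Step 1. We evaluate at $D+1$ such values and interpolate.

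*Step 3: products.* For integers $\zeta,\eta$ and $J\subseteq[q]$, the series $\zeta+\eta\sum_{j\in J}P_j$ is an exponential sum. Apply Step 2 to it, and sum over $J$ with signs $(-1)^{q-|J|}$. We obtain

$$
E\Big(e^{\zeta x_0}\prod_{j=1}^q\big(e^{\eta x_0P_j}-1\big)\Big).
$$

This is a polynomial in $\zeta,\eta$ of degree at most $D$, which we interpolate. Its coefficient of $\zeta^i\eta^q$ is the required number divided by $i!$. ∎

### 4.2 From Rank to Memory Cells

Fix $m$. We work over a field $\mathbb F$, which is either $\mathbb Q$ or $\mathbb F_p$. In the second case, $F_m$ is first scaled to have integer values on monomials and then reduced modulo $p$. Null polynomials and the ranks $r_K=r_K(m)$ are taken over $\mathbb F$. The first sentence of Lemma 1 remains valid.

Let $B$ be the algebra $A_1$, with its variable named $x_0$, and let $b=\dim B$. We assume that $b\ge1$. For $I\subseteq[K]$, let $\mathbb F[x_I]$ be the ring of polynomials in the $x_i$ with $i\in I$. For $u\in\mathbb F[x_I]$, define $L_I(u)\in B$ by applying all maps $\mathrm{cl}_i$ with $i\in I$ to

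$$
u\prod_{i\in I}x_i(x_0-x_i).
$$

Let $I$ and $I'$ be disjoint, and let $w$ be a polynomial in $x_0$ and the $y_a$. For $u$ and $u'$ in the appropriate rings, (2) gives

$$
L_{I\cup I'}(uu')=L_I(u)\,L_{I'}(u'),\qquad F_m(w\Delta u)=F_m\big(wx_0L_{[K]}(u)\big). \tag{3}
$$

**Definition 3.** Let $N\ge2$. An *$N$-cell* on $I$ with *value* $t\in B$ consists of polynomials $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb F[x_I]$ such that $L_I(u_iv_j)$ is $t$ if $i=j$, and 0 otherwise.

Multiplying by $u_i$ stores the number $i$. Multiplying by $v_j$ tests whether the stored number is $j$. We want many cells on disjoint sets whose values have nonzero product. The difficulty is that $B$ has zero divisors, so we cannot simply repeat one cell.

For a bilinear map $\beta:U\times V\to B$, let $\operatorname{rk}\beta$ be the codimension of $\{u:\beta(u,v)=0\text{ for all }v\}$ in $U$. This rank is subadditive, and it does not increase when a linear map is applied to the values.

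For two such maps on polynomial rings in disjoint variables, define $\beta\otimes\beta'$ by $(uu',vv')\mapsto\beta(u,v)\beta'(u',v')$. This operation is associative, and $\operatorname{rk}(\beta\otimes\beta')\le\operatorname{rk}\beta\cdot\operatorname{rk}\beta'$.

Put $\beta_I(u,v)=L_I(uv)$. By (3), we have $\beta_{I\cup I'}=\beta_I\otimes\beta_{I'}$ for disjoint sets. Also $\operatorname{rk}\beta_{\{i\}}\le m+1$, since terms of degree greater than $m$ are null.

The first lemma says that the extra factors introduced in Section 4.1 cost little rank.

**Lemma 6.** *For every $q\ge0$,*

$$
b\cdot\operatorname{rk}\big(x_0^{q+1}\beta_{[K]}\big)\ \ge\ r_{K+1}-(2K+1+q)\,r_K .
$$

*Proof.* Let $A=A_{K+1}$, with variables $x_0,\dots,x_K$. The polynomial $x_0^q\Delta$ has $2K+1+q$ linear factors. Modulo any one such factor $w$, one variable can be eliminated. Lemma 1 then gives $\dim A/wA\le r_K$. For all $w$ and $w'$ we have $\dim A/ww'A\le\dim A/wA+\dim A/w'A$. Hence $\dim(x_0^q\Delta A)$ is at least the right-hand side.

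On the other hand, $x_0^q\Delta A$ is spanned by the classes of $x_0^q\Delta wu$, where $w$ is a polynomial in $x_0$ and the $y_a$, and $u\in\mathbb F[x_{[K]}]$. By Lemma 1, this class is zero if $w$ is zero in $B$. By (3), it is also zero if $x_0^{q+1}\beta_{[K]}(u,v)=0$ for all $v$. So the dimension is at most the left-hand side. ∎

**Lemma 7.** *Let $W\subseteq B$ be the span of the values of all $N$-cells on $I$, and let $\pi:B\to W$ be a linear projection. Then $\operatorname{rk}((1-\pi)\beta_I)\le2b^3N$.*

*Proof.* Suppose not. The rank of a $B$-valued map is at most the sum of the ranks of its $b$ coordinates. So there is a linear functional $\varphi$ that vanishes on $W$ and for which the scalar form $\varphi\beta_I$ has rank greater than $2b^2N$.

We construct $bN$ pairs $(u_i,v_i)$ with $\beta_I(u_i,v_j)=0$ for $i\ne j$, and $\varphi\beta_I(u_i,v_i)\ne0$. Suppose that $s<bN$ pairs have been chosen. The required orthogonality restricts each of the next two polynomials to a subspace of codimension at most $bs$. On these subspaces, $\varphi\beta_I$ still has rank greater than $2b^2N-2bs>0$. So another pair exists.

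Put $t_i=\beta_I(u_i,v_i)$. None of these elements lies in $W$. Choose a set $J_1$ of indices whose elements form a basis of the span of all $t_i$. Remove these indices, choose $J_2$ in the same way from the rest, and continue. Each set has at most $b$ indices, so $J_1,\dots,J_N$ are nonempty. Their spans form a decreasing chain.

Let $t$ be one of the elements indexed by $J_N$. For each $j\le N$ we can write $t=\sum_{i\in J_j}c_it_i$. Then the polynomials

$$
u'_j=\sum_{i\in J_j}c_iu_i,\qquad v'_j=\sum_{i\in J_j}v_i\qquad(j\le N)
$$

form an $N$-cell with value $t\notin W$. This is a contradiction. ∎

The next lemma is the central step. It splits off one cell, and the loss in rank is a polynomial whose degree does not depend on $K$.

**Lemma 8.** *Put $\gamma=2(K+1)(m+1)b^4N$. Let $w\in B$ and $I\subseteq[K]$ satisfy $\operatorname{rk}(w\beta_I)>\gamma$. Then some $I'\subseteq I$ carries an $N$-cell whose value $t$ satisfies*

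$$
\operatorname{rk}(wt\,\beta_{I\setminus I'})\ \ge\ \operatorname{rk}(w\beta_I)/\gamma .
$$

*Proof.* Rename the variables so that $I=[h]$. For $0\le j\le h$, let $W_j$ be the span of the values of the $N$-cells on $[j]$, and let $\pi_j$ be a projection onto $W_j$. Since $N\ge2$, we have $W_0=0$.

Take a cell on $[j-1]$, and multiply all its polynomials $u_i$ by the same $u\in\mathbb F[x_j]$. By (3), the result is a cell on $[j]$. Hence

$$
W_{j-1}\,L_{\{j\}}(u)\subseteq W_j. \tag{4}
$$

Define $\Psi_j=(\pi_j\beta_{[j]})\otimes(w\beta_{I\setminus[j]})$, so that $\Psi_0=0$. By (4), the projection $\pi_j$ fixes all values of $(\pi_{j-1}\beta_{[j-1]})\otimes\beta_{\{j\}}$. It follows that

$$
\Psi_j-\Psi_{j-1}=\chi_j\otimes(w\beta_{I\setminus[j]}),
\qquad
\chi_j=\pi_j\Big(\big((1-\pi_{j-1})\beta_{[j-1]}\big)\otimes\beta_{\{j\}}\Big).
$$

By Lemma 7, $\operatorname{rk}\chi_j\le2b^3N(m+1)$.

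Let $\rho$ be the maximum of $\operatorname{rk}(wt\,\beta_{I\setminus[j]})$ over all $j\le h$ and all values $t$ of $N$-cells on $[j]$. The map $\chi_j$ takes its values in $W_j$, which has a basis of at most $b$ cell values. Expanding $\chi_j$ in this basis gives

$$
\operatorname{rk}(\Psi_j-\Psi_{j-1})\le2b^4N(m+1)\rho .
$$

Finally, $w\beta_I-\Psi_h=w\,(1-\pi_h)\beta_I$ has rank at most $2b^3N$, again by Lemma 7. Adding these bounds gives $\operatorname{rk}(w\beta_I)\le\gamma\max\{1,\rho\}$. The left-hand side exceeds $\gamma$, so $\rho\ge\operatorname{rk}(w\beta_I)/\gamma$. ∎

A cell may involve many variables, but it always has a short description.

**Lemma 9.** *Suppose that the characteristic of $\mathbb F$ is zero or greater than $m$. Any $N$-cell on $I$ can be replaced by one with the same value in which each polynomial is a combination of at most $bN$ series $\exp(\tau\cdot x)$, truncated at degree $m$, with $\tau\in\{0,\dots,m\}^I$.*

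*Proof.* By invertibility of the Vandermonde matrix, these series span $\mathbb F[x_I]$ modulo terms of degree greater than $m$. The map $L_I$ vanishes on such terms. The linear map $u\mapsto(L_I(uv_j))_{j\le N}$ has an image of dimension at most $bN$. So each $u_i$ can be replaced by a combination of at most $bN$ of the series that has the same image. Then do the same for the $v_j$, keeping the new $u_i$ fixed. ∎

### 4.3 Counting Cliques

Let $G^*$ be a graph on $[N]$, let $k\ge3$, and put $q=\binom k2$. We use $2q$ cells on disjoint sets of variables. There is one for each pair $(i,e)$, where $e$ is a two-element subset of $[k]$ and $i\in e$. Write its polynomials as $u^{i,e}_a$ and $v^{i,e}_a$.

For each $i$, order the $k-1$ sets that contain $i$ cyclically, and let $e_i$ be the predecessor of $e$ in this order. For $e=\{i,j\}$ with $i<j$, put

$$
P_e=\sum_{(a,a'):\ aa'\in E(G^*)}u_a^{i,e}\,v_a^{i,e_i}\,u_{a'}^{j,e}\,v_{a'}^{j,e_j}. \tag{5}
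$$

Expand $\prod_eP_e$. Each term contains one $u$ and one $v$ from every cell. Their subscripts agree in all cells exactly when, for each $i$, the same vertex was chosen for $i$ in all factors $P_e$ with $i\in e$. Such terms correspond to the ordered $k$-cliques of $G^*$.

Let $\kappa$ be the number of ordered $k$-cliques. If the cells partition $[K]$ and have values $t_1,\dots,t_{2q}$, then (3) gives

$$
L_{[K]}\Big(\prod_eP_e\Big)=\kappa\;t_1\cdots t_{2q}. \tag{6}
$$

*Proof of Theorem 2.* Suppose that a fixed-parameter algorithm exists. By Lemma 1, there is an integer $d$ such that $r_0(m)\le r_1(m)\le m^d$ for all $m\ge2$.

Fix $k\ge3$. Put $q=\binom k2$ and $c=2q(4d+3)+d+1$. Since the rank exponent is unbounded, there is a $K_0$ such that $r_{K_0}(m)\ge m^{c+1}$ for infinitely many $m$. Take such an $m$, large in terms of $k$ and $K_0$. We build a circuit that counts $k$-cliques in graphs with $N=m$ vertices.

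*Choosing the field.* Scale $F_m$ to have integer values on monomials. By Definition 1, these can be taken to have $m^{O(1)}$ bits. Some minor of order $m^{c+1}$ is nonzero, and it has $m^{O(c)}$ bits. So there is a prime $p>m^k$ with $O((c+k)\log m)$ bits that does not divide this minor. We work over $\mathbb F_p$. There we still have $r_{K_0}\ge m^{c+1}$ and $r_0\le b\le m^d$.

*Choosing the cells.* Let $K+1$ be the least $j$ with $r_j\ge m^{c+j/K_0}$. Then $0\le K<K_0$ and $r_K<m^{c+K/K_0}$. For large $m$, Lemma 6 gives

$$
\operatorname{rk}\big(x_0^{q+1}\beta_{[K]}\big)\ge m^{c-d}.
$$

Also $\gamma\le m^{4d+3}$ for large $m$, so this rank exceeds $\gamma^{2q}$. We can therefore apply Lemma 8 a total of $2q$ times, starting from $w=x_0^{q+1}$ and $I=[K]$. We obtain cells on disjoint sets, with values $t_1,\dots,t_{2q}$, and a remaining set $I_0$ such that

$$
x_0^{q+1}t_1\cdots t_{2q}\,L_{I_0}(u)\ne0
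$$

for some $u\in\mathbb F[x_{I_0}]$. Absorb $I_0$ into the last cell by multiplying its polynomials $u_i$ by $u$. The cells now partition $[K]$, and $x_0^{q+1}t_1\cdots t_{2q}\neq0$ in $B$. In particular, $K\ge1$. By the definition of $B$, there is a monomial $y_\mu x_0^i$ with

$$
\theta=F_m\big(y_\mu x_0^{\,i+q+1}t_1\cdots t_{2q}\big)\ne0\quad\text{in }\mathbb F_p .
$$

Shorten the cells by Lemma 9, and lift their coefficients to $\{0,\dots,p-1\}$.

*Providing the oracle.* Over $\mathbb Q$, define $E(P)=F_m(y_\mu\Delta P)$. This functional depends only on the terms of degree $D=m-\deg y_\mu-(2K+1)$. Since $\theta\ne0$, we have $D\ge i+q$.

For a star forest $H$ with component sizes $\nu$, the polynomial $Z(H)$ equals $y_\nu$ plus terms of lower degree. So the polynomials $Z(H)$ of star forests on at most $m$ vertices span $A_0$ over $\mathbb Q$. Choose a basis among them. Modulo null polynomials, $y_\mu$ is a combination of these at most $m^d$ polynomials. By Cramer's rule, its coefficients have $m^{O(1)}$ bits. Lemmas 1 and 4 now let us evaluate $E$ on star products by means of Shapley values.

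*Counting.* All the data chosen so far are independent of $G^*$, and we build them into the circuit. Given $G^*$, form the expressions (5). Each is an exponential sum with at most $N^2(bN)^4$ terms. Use Lemma 5 to compute $E(x_0^{\,i+q}\prod_eP_e)$. Its denominator has no prime factor greater than $m$, so it can be reduced modulo $p$. By (3) and (6), the residue is $\kappa\theta$. Since $0\le\kappa\le m^k<p$, this determines $\kappa$.

Every queried graph becomes a star forest when at most $K_0$ known vertices are deleted. It therefore has a known tree decomposition of width at most $K_0+1$. The built-in data, the number of queries and the sizes of the graphs are all bounded by $C_km^{O(1)}$. Here $C_k$ does not depend on $m$, and the exponent does not depend on $k$. The same then holds for the size of the whole circuit.

Consequently there is a constant $c^*$ such that, for every $k\ge3$, circuits of size $m^{c^*}$ count $k$-cliques for infinitely many $m$. The cases $k\le2$ are trivial. This contradicts Hypothesis C. ∎

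## 5 Product Games and the Largest Component

For product games we can write the cells down directly, and the reduction becomes an ordinary algorithm.

**Theorem 3.** *Let $g$ and $\phi$ be efficient sequences. Consider the Shapley value, parameterised by treewidth.*

1. *The game with value $\prod_Cg(|C|)$ is fixed-parameter tractable if $\sum_ag(a)z^a$ is a rational function. Otherwise it is not, assuming Hypothesis C.*
2. *The game with value $\phi(\max_C|C|)$ is fixed-parameter tractable if $\phi$ is eventually constant. Otherwise it is not, assuming Hypothesis C.*
3. *The game with value $\max_C|C|$ is #W[1]-hard under parameterised Turing reductions. This holds even if the parameter is the size of a given vertex set whose deletion leaves a star forest.*

Let $\mathcal H_\ell(g)$ be the matrix $(g(i+j-1))_{1\le i,j\le\ell}$. We use Kronecker's theorem (see Salem, 1963, Chapter I). It states that the following are equivalent: $\sum_ag(a)z^a$ is rational; the ranks of the matrices $\mathcal H_\ell(g)$ are bounded; only finitely many of them are invertible.

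Write $F^g_m$ for the functional $F_m$ of the product game of $g$.

**Lemma 10.** *Let $k\ge3$, $K=k(k-1)$ and $\ell\ge\max\{N,2k^2\}$, and suppose that $\mathcal H_\ell(g)$ is invertible. Given an oracle for $F^g_m(\Delta\Gamma)$ on star products $\Gamma$, we can count the $k$-cliques of an $N$-vertex graph. The time and the query sizes are bounded by $2^{O(k^2)}$ times a polynomial in $\ell$ and the bit length of the first $O(k^2\ell)$ values of $g$.*

*Proof.* Let $\mathcal G$ be the linear functional with $\mathcal G(x^a)=\prod_ig(a_i)$, where $g(0)=1$. By inverting $\mathcal H_\ell(g)$, we find univariate polynomials $v_1,\dots,v_\ell$ of degree less than $\ell$ such that, for $a,a'\in[\ell]$,

$$
\mathcal G\big(x^av_{a'}(x)\big)=\begin{cases}1&\text{if }a=a',\\0&\text{otherwise.}\end{cases}
$$

Put $u_a=x^{a-1}$ and $q=\binom k2$. Give each pair $(i,e)$ one of the variables $x_1,\dots,x_K$, and define $P_e$ by (5). Consider

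$$
\mathcal G\Big(\Delta\,x_0^q\,v_{q+K+1}(x_0)\prod_eP_e\Big). \tag{7}
$$

Note that $q+K+1\le\ell$. Expand $\prod_i(x_0-x_i)$ in powers of $x_0$. The factor $v_{q+K+1}(x_0)$ makes every term vanish except $x_0^K$. So (7) equals $\mathcal G(x_1\cdots x_K\prod_eP_e)$. By the argument for (6), this is the number of ordered $k$-cliques.

The polynomial in (7) has degree $O(k^2\ell)$. For each relevant $m$, apply Lemma 5 to $E(P)=F_m^g(\Delta P)$, after clearing denominators. We do this once for each monomial of $v_{q+K+1}$, and add the results with the corresponding coefficients.

Each $P_e$ involves only four variables. Vandermonde interpolation therefore converts it into an exponential sum with at most $(m+1)^4$ terms that agrees with it up to degree $m$. ∎

**Lemma 11.** *Let $f=\phi(\max)$, and suppose that $\phi(\ell+1)\ne\phi(\ell)$. Let $g_\ell(a)$ be 1 for $a\le\ell$ and 0 otherwise. Then $\mathcal H_\ell(g_\ell)$ is invertible, and all numbers $F^{g_\ell}_m(\Delta\Gamma)$ can be computed in polynomial time from $\ell+2$ applications of Lemma 4 to $f$.*

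*Proof.* The matrix has ones on its antidiagonal and zeros below it, so it is invertible.

Write $\Delta\Gamma=\sum_ac_ax^a$, and put

$$
C_i(z)=\sum_ac_a\,z^{|a|}\,\phi(\max\{i,a_0,\dots,a_K\}).
$$

Let $H_j$ be the star on $j$ vertices, with $H_0$ empty. Let $s_{j,i}(z)$ count, by size, the subsets of $V(H_j)$ whose largest component has $i$ vertices. These polynomials are easily computed, and $s_{j,j}(z)=z^j$. We have

$$
\sum_mz^mF_m\big(Z(H_j)\Delta\Gamma\big)=\sum_{i=0}^js_{j,i}(z)\,C_i(z).
$$

For $j=0,\dots,\ell+1$ this is a triangular system, which yields $C_0,\dots,C_{\ell+1}$. Finally,

$$
C_{\ell+1}(z)-C_\ell(z)=\big(\phi(\ell+1)-\phi(\ell)\big)\sum_mz^mF_m^{g_\ell}(\Delta\Gamma).\qquad ∎
$$

*Proof of Theorem 3.* For part 1, suppose first that the generating function is rational. By Kronecker's theorem and Example 1, the rank exponent is bounded, so Theorem 1 applies. Otherwise, $\mathcal H_\ell(g)$ is invertible for infinitely many $\ell$. By Lemmas 4 and 10, a fixed-parameter algorithm would count $k$-cliques in $\ell$-vertex graphs in time $C_k\ell^{O(1)}$ for all such $\ell\ge2k^2$. This contradicts Hypothesis C.

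For part 2, suppose first that $\phi$ is eventually constant. Then the game is a finite linear combination of the product games of the sequences $g_\ell$ and of the constant sequence 1. All of these have rational generating functions. Otherwise, $\phi(\ell+1)\ne\phi(\ell)$ for infinitely many $\ell$, and Lemmas 10 and 11 give the same contradiction as before.

For part 3, we have $\phi(a)=a$, so every $\ell$ is available. Take $\ell=\max\{N,2k^2\}$. Lemmas 4, 10 and 11 give a reduction from counting $k$-cliques that runs in time $2^{O(k^2)}N^{O(1)}$. Each queried graph becomes a star forest when its $k(k-1)+1$ hubs are deleted. ∎

**Example 2.** The game with value $\prod_C|C|$ is fixed-parameter tractable, since $\sum_aaz^a=z/(1-z)^2$. The game with the reciprocal value $\prod_C1/|C|$ is #W[1]-hard. Indeed, for $g(a)=1/a$ every $\mathcal H_\ell(g)$ is a Hilbert matrix and hence invertible. So Lemmas 4 and 10 apply for all input sizes. □

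## 6 Conclusions

For summarisable component games, and under Hypothesis C, a rank condition decides whether the Shapley value is fixed-parameter tractable in the treewidth. The condition refers only to the value function, so it can be examined when a centrality measure is being chosen. Sums over components always satisfy it. Since rank is subadditive, and submultiplicative under entrywise products, so does every fixed polynomial in such sums. The size of the largest component does not.

The classification has two limitations. First, it does not cover functions that are not summarisable, because our extraction of cells needs the algebra $B$ to have polynomial dimension. Second, the general reduction uses advice and works only for infinitely many input sizes. We do not know whether a mild regularity condition on $f$ would give ordinary #W[1]-hardness in every unbounded case.

We have not tried to optimise the polynomial factor in Theorem 1, and we have not implemented the algorithm. It would be interesting to see how far its compression reduces the tables on real covert networks, including for games on the hard side of the dichotomy.

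## References

Albert, R., Jeong, H., and Barabási, A.-L. (2000). Error and attack tolerance of complex networks. *Nature*, 406.

Amer, R. and Giménez, J. M. (2004). A connectivity game for graphs. *Mathematical Methods of Operations Research*, 60.

Aziz, H., Lachish, O., Paterson, M., and Savani, R. (2009). Spanning connectivity games. arXiv:0906.3643.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243.

Borgatti, S. P. (2006). Identifying sets of key players in a social network. *Computational and Mathematical Organization Theory*, 12.

Carlyle, J. W. and Paz, A. (1971). Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5.

Curticapean, R., Lindzey, N., and Nederlof, J. (2018). A tight lower bound for counting Hamiltonian cycles via matrix rank. In *SODA 2018*.

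Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

Flum, J. and Grohe, M. (2004). The parameterized complexity of counting problems. *SIAM Journal on Computing*, 33.

Gima, T., Hanaka, T., Kobayashi, Y., Murai, R., Ono, H., and Otachi, Y. (2024). Structural parameterizations of vertex integrity. In *WALCOM 2024*.

Hanaka, T., Lampis, M., Vasilakis, M., and Yoshiwatari, K. (2024). Parameterized vertex integrity revisited. In *MFCS 2024*.

Lindelauf, R., Hamers, H., and Husslage, B. (2013). Cooperative game theoretic centrality analysis of terrorist networks: the cases of Jemaah Islamiyah and Al Qaeda. *European Journal of Operational Research*, 229.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Mannens, I. and Nederlof, J. (2023). A fine-grained classification of the complexity of evaluating the Tutte polynomial on integer points parameterized by treewidth and cutwidth. arXiv:2307.01046.

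Michalak, T. P., Rahwan, T., Szczepański, P. L., Skibski, O., Narayanam, R., Wooldridge, M., and Jennings, N. R. (2013). Computational analysis of connectivity games with applications to the investigation of terrorist networks. In *IJCAI 2013*.

Myerson, R. B. (1977). Graphs and cooperation in games. *Mathematics of Operations Research*, 2.

Noble, S. D. (2009). Evaluating a weighted graph polynomial for graphs of bounded tree-width. *Electronic Journal of Combinatorics*, 16.

Noble, S. D. and Welsh, D. J. A. (1999). A weighted graph polynomial from chromatic invariants of knots. *Annales de l'Institut Fourier*, 49.

Salem, R. (1963). *Algebraic Numbers and Fourier Analysis*. Heath.

Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press.

van der Zanden, T. C., Bodlaender, H. L., and Hamers, H. J. M. (2022). Efficiently computing the Shapley value of connectivity games in low-treewidth graphs. arXiv:2208.12868.
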